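# The bulk sound line from a small periodic sample: Gaussian euclidean random matrices at high density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical structure factor of a single, periodically repeated sample is computed for uncorrelated particles joined by Gaussian springs in three dimensions. The density $\rho$ and the side $L$ of the box diverge, with $L$ at most a power of $\rho$, and the momentum stays away from zero and infinity. For most momenta there is a threshold at $L^3\approx\rho$. For any $a>0$, the line has vanishing width if $L^3\le\rho^{1-a}$, and it is the one-loop Lorentzian of the infinite system if $L^3\ge\rho^{1+a}$. The threshold disappears when the line, centered on the bare dispersion relation, is averaged over a short interval of the modulus of the momentum. A single sample then gives the bulk Lorentzian in any direction, however slowly $L$ grows.

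## I. INTRODUCTION

Inelastic X-ray and neutron scattering measure the width of the sound peak of a glass in samples that are effectively infinite. Simulations must extract it from a box with a discrete spectrum, which becomes harder as the line gets narrower.

The problem already appears for euclidean random matrices [1]. Martin-Mayor, Mézard, Parisi and Verrocchio [2] expanded their dynamical structure factor in powers of $1/\rho$. The low momentum behaviour of the two-loop term was later corrected [3,4], but only the one-loop term concerns us here. When testing it numerically, the authors of Ref. [2] observed that the number of eigenvalues under the peak decreases as $\rho$ grows. They concluded that when this number is small, even a full diagonalization gives no meaningful line.

Bouchbinder and Lerner [5] later gave a scaling theory of this finite-size effect, in which bulk damping is expected only once neighbouring phonon bands overlap. Finite-size deviations from exponential decay have also been seen in the Gaussian model itself [6].

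We ask whether states under the peak are really necessary. *Can the bulk line be recovered from one sample that is too small to damp sound?*

We use the model of Ref. [2], with the range of the springs as the unit of length:
$$f(x)=e^{-x^2/2},\qquad \tilde f(q)=(2\pi)^{3/2}e^{-q\cdot q/2},\qquad \epsilon(q)=\rho[\tilde f(0)-\tilde f(q)].$$
The points $x_1,\dots,x_N$ are independent and uniform in a cube of volume $V=L^3$, and $\rho=N/V$. Let $\Lambda=(2\pi/L)\mathbb Z^3$. If the sample is repeated periodically, waves of any momentum $p\in\mathbb R^3$ are governed by the matrix
$$M(p)_{ij}=\delta_{ij}\sum_l f_0(x_i-x_l)-f_p(x_i-x_j),\tag{1}$$
$$f_p(x)=\sum_{x'\in x+L\mathbb Z^3}f(x')e^{-ip\cdot x'}=\frac1V\sum_{k\in\Lambda}\tilde f(p+k)e^{ik\cdot x}.$$
With eigenvalues $E_n(p)$ and normalized eigenvectors $e_n$, the centered structure factor of the sample is the probability measure
$$S_p=\sum_n\frac1N\Big|\sum_i e_n(i)\Big|^2\,\delta_{E_n(p)-\epsilon(p)}.\tag{2}$$
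For $p\in\Lambda$, its disorder average is the $S_E(p,\epsilon(p)+\cdot)$ of Ref. [2]. Other momenta correspond to twisted boundary conditions.

At the peak, the one-loop self-energy of Ref. [2] depends only on $t=|p|$:
$$\Sigma_1(t)=\int\frac{d^3q}{(2\pi)^3}\,\frac{[\tilde f(p-q)-\tilde f(q)]^2}{\tilde f(q)-\tilde f(p)+i0}.$$
It defines the Lorentzian $\mathcal L_t(dE)=\pi^{-1}\Gamma(t)\,|E-\Sigma_1(t)|^{-2}dE$, where
$$\Gamma(t)=-\mathrm{Im}\,\Sigma_1(t)=\sqrt{2\pi}\,t\,e^{-t^2/2}\Big[1+e^{-t^2}\frac{\sinh 2t^2}{2t^2}-2e^{-t^2/2}\frac{\sinh t^2}{t^2}\Big].$$
The width is of order one and the mean free path is of order $\rho$. The mean number of other plane waves under the peak is of order $V/\rho$.

Fix $0<a<1$, $A\ge1$ and $0<p_1<p_2$. All limits are taken along an arbitrary sequence with
$$\rho\to\infty,\qquad L\to\infty,\qquad L\le\rho^A.\tag{3}$$
We write $S\simeq S'$ if $\int\phi\,dS-\int\phi\,dS'\to0$ in probability for every bounded, uniformly continuous $\phi$.

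**Theorem 1.** *Let $\mathbf e$ be a unit vector and $I\subset[p_1,p_2]$ an interval of length $|I|\ge\min(L,\rho)^{-1+a}$. Both are deterministic and may vary along the sequence. In the limit (3),*
$$\frac1{|I|}\int_I S_{t\mathbf e}\,dt\;\simeq\;\frac1{|I|}\int_I\mathcal L_t\,dt .$$
*In particular, if $I$ shrinks to a point $t$, the left side converges weakly in probability to $\mathcal L_t$.*

There is no disorder average here, and no lower bound on $L$ in terms of $\rho$. At a single momentum the behaviour is different.

**Theorem 2.** *Let $p$ be uniform in $\{p_1\le|p|\le p_2\}$ and independent of the sample. In the limit (3):*

*(a) if $L^3\le\rho^{1-a}$, then $S_p\simeq\delta_{E_*(p)}$, where $E_*(p)$ is the lower median of $S_p$;*

*(b) if $L^3\ge\rho^{1+a}$, then $S_p\simeq\mathcal L_{|p|}$.*

The counting criterion of Ref. [2] is thus correct at a typical fixed momentum, with the threshold $N=\rho^{2+o(1)}$. Below it the damping is absent, but its bulk value can still be read from the sample.

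**Corollary.** *If $L^3\le\rho^{1-a}$, the distribution of $E_*(p)$ over these momenta, in one sample, is $\simeq$ the average of $\mathcal L_{|p|}$ over the same momenta.*

The classical rigorous derivations of golden-rule damping for weakly disordered waves [7–9] work in infinite volume. The recent resolvent approach [10] uses boxes far larger than the mean free path. Theorem 2(b) reaches down to almost its cube root, and Theorem 1 needs no lower bound in terms of it. In wave turbulence, generic tori are known to allow smaller boxes than square ones [11].

Averaging over twists is a standard way of reducing finite-size errors [12], but I know of no earlier statement that it produces a damping rate absent at the individual twists. The mechanism is related to Boole's identity, to Lloyd's model [13], and to the Cauchy law for boundary values of Herglotz functions [14]. Complex quasi-momenta are a classical tool for periodic operators [15].

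Section II sets up the expansion in a finite box. Theorem 1 is proved in Section III, and Theorem 2 and the corollary in Section IV. Section V contains the conclusions. Some lattice sums are left to Appendix A.

## II. THE $1/\rho$ EXPANSION IN A FINITE BOX

The object to be computed is
$$G(p,y)=\frac1N\sum_{i,j}\big[(y+\epsilon(p)-M(p))^{-1}\big]_{ij}.$$
For real $p$ it equals $\int S_p(dE)/(y-E)$. The same transform of $\mathcal L_t$ is $1/(y-\Sigma_1(t))$. The mixtures of the $\mathcal L_t$ form a tight family. By the usual subsequence argument, Theorems 1 and 2(b) therefore follow from convergence in probability of the transforms at each $y$ with $\eta=\mathrm{Im}\,y>0$.

We fix such a $y$. Positive constants $c,C$ may depend on $y,a,A,p_1,p_2$. We put $R=2p_2+1$. In this section $p$ ranges over a bounded subset of $\mathbb C^3$.

### A. The matrix as an operator on the disorder

Consider periodic functions $u(x_1;x_2,\dots,x_N)$ that are invariant under common translations and symmetric in the last $N-1$ variables. Each defines a random vector, whose component $u_i$ is obtained by putting $x_i$ first. The $L^2$ norm for the uniform probability is
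$$\|u\|^2=\overline{N^{-1}\textstyle\sum_i|u_i|^2},$$
where the bar is the disorder average. On these functions
$$M(p)=\sum_{j\ge2}Y_j+f_0(0)-f_p(0),\qquad Y_j=f_0(x_1-x_j)-f_p(x_1-x_j)\,\mathsf E_j,$$
where $\mathsf E_j$ exchanges $x_1$ and $x_j$. We have $\|Y_j\|\le C$ and $f_0(0)-f_p(0)=O(1/V)$.

In the Fourier basis, $Y_j$ takes the momenta $(k,l)$ of particles $1$ and $j$ to $(k',l')$, with $k'+l'=k+l$. The amplitude is
$$V^{-1}[\tilde f(k'-k)-\tilde f(p+k'-l)].\tag{4}$$
This matrix is symmetric, and for $l=l'=0$ the amplitude is $\epsilon(p+k)/N$.

Let $\mathcal H_n$ be the subspace in which exactly $n$ of the particles $2,\dots,N$ have nonzero momentum. Gradings of this kind are familiar from the augmented space method [16] and from resolvent hierarchies [17]. We identify $\mathcal H_n$ isometrically with the symmetric square-summable functions of $l_1,\dots,l_n\in\Lambda\setminus\{0\}$. Particle 1 then has momentum $k=-\sum l_i$. The space $\mathcal H_0$ is spanned by the constant $\mathbf 1$.

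Sorting (4) according to whether $l$ and $l'$ vanish gives
$$M(p)=\epsilon(p+k)+B+B^{\mathsf t}+Z.\tag{5}$$
Here $B^{\mathsf t}$ is the transpose of the map $B:\mathcal H_n\to\mathcal H_{n+1}$ defined by
$$(B\psi)(l_1,\dots,l_{n+1})=\frac1V\sqrt{\frac{N-1-n}{n+1}}\;\sum_{i=1}^{n+1}v(k+l_i,k)\,\psi(l_1,\dots,\widehat{l_i},\dots,l_{n+1}),\tag{6}$$
and $v(k,k')=\tilde f(k-k')-\tilde f(p+k')$ is the vertex of Ref. [2]. The operator $Z$ preserves $n$. It is the sum of $n$ compressions of the $Y_j$ and of a term of norm $O((n+1)/V)$.

For a function $g$ on $\Lambda$, acting by multiplication with $g(k)$, define
$$[g]=\sup_k\frac\rho V\sum_{k'}\big(e^{-|k-k'|^2/4}+e^{-|k'|^2/4}\big)|g(k')|.$$
The Cauchy–Schwarz inequality in (6) gives, on $\mathcal H_n$,
$$\|gB\|^2\le C(n+1)[g^2],\qquad \|B^{\mathsf t}gB\|\le\big\||g|^{1/2}B\big\|^2\le C(n+1)[g].\tag{7}$$
In particular, if $\Pi$ is the projector on $k=0$,
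$$\|B\|^2\le C(n+1)\rho,\qquad \|\Pi B\|^2\le C(n+1)\rho/V.\tag{8}$$

### B. The Born series

Put $g(0)=0$ and, for $k\ne0$,
$$g(k)=\frac1{y+\epsilon(p)-\epsilon(p+k)}.\tag{9}$$
Let $\alpha=[g^2]$ and $s=\frac\rho V\sum_k v(0,k)^2g(k)$.

**Lemma 1.** *Suppose that $[g]\le C\log^2L$, $\alpha\le\rho^{-c}$ and $\alpha^2\rho/V\to0$. Then there is $u$ with $\|u-\mathbf 1\|\le C\alpha^{1/2}$ such that, in norm,*
$$(y+\epsilon(p)-M(p))\,u=(y-s)\mathbf 1-\xi+o(1),\tag{10}$$
*where $\xi\in\Pi\mathcal H_2$ and $\|\xi\|^2\le C\alpha\rho/V$.*

*Proof.* Fix an integer $m>2+1/c$. Set $u_n=(gB)^n\mathbf 1$ and $u=\sum_{n=0}^mu_n$. By (7), $\|u_n\|\le C\alpha^{n/2}$. By (5), the left side of (10) equals
$$y\mathbf 1-\sum_{n=0}^{m-1}\Pi Bu_n-Bu_m-\sum_{n=1}^mB^{\mathsf t}u_n-Zu .$$
We have $B^{\mathsf t}u_1=(1-1/N)s\mathbf 1$ and $\Pi Bu_0=0$. Set $\xi=\Pi Bu_1$, which obeys the stated bound by (8). By (7) and (8), the remaining terms have norm at most
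$$C\big\{(1+[g])(\alpha^{1/2}+V^{-1})+\alpha(\rho/V)^{1/2}+\rho^{1/2}\alpha^{m/2}\big\},$$
which tends to zero. ∎

### C. The one-loop integral

Let $q_0\in\mathbb C^3$ be bounded, and let $P_*$ be close to $[p_1,p_2]$ with $\mathrm{Im}\,P_*>0$. For real $q$, write
$$\Phi(q)=\frac{[\tilde f(q-q_0)-\tilde f(q)]^2}{\tilde f(q)-\tilde f(P_*)}=\frac{F(q)}{q^2-P_*^2}.\tag{11}$$
The function $D/(e^{-D/2}-1)$ is analytic and of linear growth in a strip around the real axis. Hence $F$ is a Schwartz function that depends smoothly on $(q_0,P_*)$, including at real $P_*$. The inverse Fourier transform of $\Phi$ is
$$\check\Phi=\check F*\frac{e^{iP_*|x|}}{4\pi|x|}.\tag{12}$$
It follows that $\check\Phi(0)=\int\Phi\,d^3q/(2\pi)^3$ is Lipschitz in $(q_0,P_*)$ up to the real axis. It equals $\Sigma_1(t)$ when $q_0$ is real and $|q_0|=P_*=t$.

## III. SWEEPING THE MOMENTUM

The idea is as follows. Among the plane waves of a given energy, the one travelling along $\mathbf e$ has the largest velocity in that direction. As $t$ increases, all other levels therefore cross the level $t\mathbf e$ in the same sense. This suggests that $G$ is bounded and analytic for $\mathrm{Im}\,t>0$, where those levels acquire a large width and the discreteness of the spectrum no longer matters.

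To prove this, we take
$$p=P\mathbf e,\qquad P=t+i\tau,\qquad t\in[p_1,p_2],\qquad \lambda=\frac1{P\tilde f(P)}.$$
For small $\tau$, the number $\lambda$ is within $O(\tau)$ of a positive number, so $\mathrm{Im}(\lambda y)\ge c$.

### A. The resolvent at complex momentum

**Lemma 2.** *There is an event $\Omega$, of probability tending to one, on which the matrix $y+\epsilon(p)-M(p)$ has an inverse of norm at most $C$ for all $\mathbf e$, all $t\in[p_1,p_2]$ and all $0\le\tau\le L^{-1/(2A)}$.*

*Proof.* The case $\tau=0$ is trivial. For $\tau>0$ and $k_\parallel=k\cdot\mathbf e$, a direct computation gives
$$\mathrm{Im}[\lambda\tilde f(p+k)]=-\frac\tau{|P|^2}\,b(k),\qquad b(k)=e^{-k^2/2}b_0(k_\parallel),$$
$$b_0(x)=e^{-tx}\Big(\cos\tau x+\frac t\tau\sin\tau x\Big).$$
Since $b_0'(x)=-|P|^2e^{-tx}\sin(\tau x)/\tau$, we have $b_0\le1$ on $[-\pi/\tau,\infty)$. For $x<-\pi/\tau$ we have $b_0(x)\le e^{2t|x|}\le e^{x^2/4}$, once $\pi/\tau\ge8p_2$. Thus
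$$b(k)\le e^{-k^2/4}.\tag{13}$$

Let $\nu=\sum_j\delta_{x_j}-\rho\,dx$, extended periodically to $\mathbb R^3$, and let $h=f*\nu$. Let $\gamma(x)=\pi^{-3/2}e^{-x^2}$, whose Fourier transform is $e^{-k^2/4}$. Denote by $K$ the matrix of the periodized $\gamma$ at the points $x_i-x_j$. Each matrix $(e^{ik\cdot(x_i-x_j)})_{ij}$ is positive semidefinite, so (1) and (13) give
$$\mathrm{Im}\big[\lambda(\epsilon(p)-M(p))\big]\ \ge\ \frac\tau{|P|^2}\Big(\mathrm{diag}\big(\rho-\kappa h(x_i)\big)-K\Big).\tag{14}$$
Here $\kappa=|P|^2\,\mathrm{Im}\lambda/\tau$ is bounded.

The entries of $K$ are positive. For any real periodic $\varphi$, the inequality
$$2|u_iu_j|\le|u_i|^2e^{\varphi(x_j)-\varphi(x_i)}+|u_j|^2e^{\varphi(x_i)-\varphi(x_j)}$$
shows that $K\le\mathrm{diag}\,J(x_i)$, where
$$J(x)=\int\gamma(x-x')\,e^{\varphi(x')-\varphi(x)}\,\big(\rho\,dx'+\nu(dx')\big).$$
Since $\nu$ has zero mass per cell, we may choose $\varphi$ to solve
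$$\rho(\varphi-\gamma*\varphi)=\gamma*\nu+\kappa h.\tag{15}$$

We need bounds on $\nu_1=(1-\nabla^2)^{-2}\nu$ and on the derivatives of $\rho\varphi$ of orders one to four. Each is a bounded linear combination of finitely many convolutions $\chi*\nu$ on the torus, with kernels independent of $\mathbf e$ and $P$. In each case $\chi$ and $\nabla\chi$ are bounded in $L^2\cap L^\infty$, uniformly in $L$. For $\nu_1$, the kernel is the periodization of $e^{-|x|}/8\pi$. For the others, the Fourier multiplier is at most $Ce^{-k^2/8}/|k|$ at $k\neq0$, which is square integrable in three dimensions.

Rosenthal's inequality and the embedding $W^{1,m}\subset L^\infty$ now give
$$\overline{\|\chi*\nu\|_\infty^m}\le C_mV\rho^{m/2}\qquad(m\ge4).$$
Put $\ell=L^{1/(8A)}$. Let $\Omega$ be the event that all these convolutions are bounded by $\ell\rho^{1/2}$. Taking $m>24A$ shows that its probability tends to one.

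On $\Omega$, the derivatives of $\varphi$ of orders one to four are $O(\ell\rho^{-1/2})=o(1)$. Set $H_x(x')=\gamma(x-x')(e^{\varphi(x')-\varphi(x)}-1)$. Then
$$\rho\int H_x=\rho(\gamma*\varphi-\varphi)(x)+O(\ell^2),\qquad \int H_x\,d\nu=\int\nu_1\,(1-\nabla^2)^2H_x=O(\ell^2).$$
Since $J=\rho+\gamma*\nu+\rho\int H_x+\int H_x\,d\nu$, Eq. (15) yields $J=\rho-\kappa h+O(\ell^2)$.

The right side of (14) is therefore at least $-C\tau\ell^2$, which tends to zero. Adding $\mathrm{Im}(\lambda y)\ge c$, we find that $\lambda(y+\epsilon(p)-M(p))$ has imaginary part at least $c/2$. This gives the bound on the inverse. ∎

### B. One loop at complex momentum

Now fix
$$\tau=\min(L,\rho)^{-1+a/2}.$$
Then $\tau\le L^{-1/(2A)}$, $L\tau\ge L^{a/2}$ and $\rho\tau\ge\rho^{a/2}$. All the estimates below are uniform in $t$ and $\mathbf e$.

Let $D_0(k)=k^2+2tk_\parallel$. By (13),
$$\mathrm{Im}\frac{\lambda}{g(k)}=\mathrm{Im}(\lambda y)+\frac{\rho\tau}{|P|^2}\big(1-b(k)\big)\ge c\big(1+\rho\tau\min(k^2,1)\big).$$
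In particular $|1/g|\ge c$, and hence also
$$|1/g|\ge c\,|\epsilon(p)-\epsilon(p+k)|\ge c\rho\,|e^{-D_0/2}-1|.$$
With $d(k)=|D_0(k)|+\tau k^2$, we conclude that
$$|g(k)|\le\frac C{1+\rho\,d(k)}\quad(|k|\le R),\qquad |g(k)|\le\frac C\rho\quad(|k|>R).\tag{16}$$

Consider a dyadic region $r/2<|k|\le r$, with $1/L\le r\le R$. The level sets of $D_0$ are spheres centered at $-t\mathbf e$. Comparing lattice cells with volumes shows that each slice $j/L\le|D_0|<(j+1)/L$ of the region contains at most $CVr^2/L$ points of $\Lambda$. Summing (16) over $0\le j\le CL$, we get for this region
$$\frac\rho V\sum|g|\le C\Big(\frac1{L\tau}+r^2\log L\Big),\qquad \frac\rho V\sum|g|^2\le C\Big(\frac1{\rho\tau}+\min\Big\{\frac1{L\tau},\frac L{\rho\tau^2}\Big\}\Big).\tag{17}$$

There are $O(\log L)$ regions. The momenta $|k|>R$ add $O(1)$ to $[g]$ and $O(1/\rho)$ to $\alpha$. Use the first entry of the minimum if $L\ge\rho^{1/4}$, and the second otherwise. This gives
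$$[g]\le C\log L,\qquad \alpha\le C\rho^{-a/8}\log L.$$
The second entry also gives, for every $L$,
$$\frac{\alpha\rho}V\le C\log L\,\Big(\frac1{V\tau}+\frac1{(L\tau)^2}\Big)\to0.$$
Thus Lemma 1 applies, and $\|\xi\|\to0$.

Next we compare the Riemann sum $s$ with the integral $\int\rho\,v(0,k)^2g(k)\,d^3k/(2\pi)^3$. Let $C_1$ be a large constant. The ball $k^2\le C_1/(L\tau)$ contributes $O(\log L/(L\tau))$ to the sum by (17), and to the integral by (16).

In the rest of the ball $|k|\le R$ we have $d\ge C_1/L$, so $d$ changes by a bounded factor across a lattice cell. There the gradient of the integrand is at most $Cd^{-2}$, and the integral of $d^{-2}$ over each dyadic region is at most $C/\tau$. For $|k|>R$ the gradient has a Gaussian bound. Altogether, the sum and the integral differ by $O(\log L/(L\tau))=o(1)$.

To evaluate the integral, define $P_*$ near $P$ by $\tilde f(P_*)=\tilde f(P)-y/\rho$. Then $P_*=P+\lambda y/\rho+O(\rho^{-2})$, so $\mathrm{Im}P_*>\tau$. In the variable $q=p+k$, the integrand is the function (11) with $q_0=p$, integrated over $\mathbb R^3+i\tau\mathbf e$.

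This contour can be lowered to $\mathbb R^3$. A pole on the way would require $q\cdot q-P_*^2\in4\pi i\mathbb Z$. The real part forces $q$ to be bounded, and the imaginary part then forces $q\cdot q=P_*^2$. That is impossible, because
$$|\mathrm{Im}\sqrt{q\cdot q}\,|\le|\mathrm{Im}\,q|\le\tau<\mathrm{Im}P_*.$$
By Section II C, we obtain $s-\Sigma_1(t)\to0$.

On $\Omega$, apply the inverse from Lemma 2 to (10) and average the components. Since $|y-\Sigma_1|\ge\eta$, the result is
$$\overline{1_\Omega\Big|G\big((t+i\tau)\mathbf e,y\big)-\frac1{y-\Sigma_1(t)}\Big|}\ \longrightarrow\ 0.\tag{18}$$

### C. Back to real momenta

On $\Omega$, the function $P\mapsto G(P\mathbf e,y)$ is analytic and bounded by $C$ on the rectangle $I+i[0,\tau]$. Cauchy's theorem gives
$$\frac1{|I|}\int_IG(t\mathbf e,y)\,dt=\frac1{|I|}\int_IG\big((t+i\tau)\mathbf e,y\big)\,dt+O\Big(\frac\tau{|I|}\Big).$$
Since $\tau/|I|\le\min(L,\rho)^{-a/2}\to0$, Eq. (18) proves Theorem 1. ∎

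## IV. THE LINE AT A SINGLE MOMENTUM

In this section $p$ is real and random, as in Theorem 2, so $B^{\mathsf t}=B^*$. "For most $p$" means outside a set whose probability tends to zero.

The difference $|\epsilon(p+k)-\epsilon(p)|$ is comparable to $\rho|k^2+2p\cdot k|$ for $|k|\le R$, and to $\rho$ for $|k|>R$. For $k\ne0$, the volume of a slab gives
$$\mathrm{Prob}\big(|k^2+2p\cdot k|\le x\big)\le Cx/|k|.\tag{19}$$

### A. Small boxes

Suppose that $V\le\rho^{1-a}$, and take $g$ as in (9). By (19), outside a set of probability $O(1/\log L)$ we have
$$|k^2+2p\cdot k|\ge\frac1{V\log L}\qquad\text{for all }k\in\Lambda,\ 0<|k|\le R.$$
The mean of $[g]$ on this event is $O(\log L)$, again by (19). Hence, for most $p$,
$$[g]\le\log^2L,\qquad \alpha\le[g]\sup|g|\le C\,\frac{V\log^3L}\rho .$$
Lemma 1 applies, but $\xi$ need not be small.

Because $\xi$ lies in $\Pi\mathcal H_2$, it has the form $\sum_{2\le j<j'}\varpi(x_j-x_{j'})$, with $\varpi$ even and of mean zero. Let $\Xi$ be the same sum over all pairs, including those that contain particle 1. It is a number attached to the sample. Distinct pairs give orthogonal terms, so $\|\xi-\Xi\mathbf 1\|^2=2\|\xi\|^2/(N-2)\to0$.

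Equation (10) now reads
$$(M(p)-\epsilon(p))\,u=(s+\Xi)\mathbf 1+o(1).$$
The root mean square of $s+\Xi$ is $O(\log^2L)$, while $\|u-\mathbf 1\|\le\rho^{-c}$. Therefore $(M(p)-\epsilon(p)-s-\Xi)u\to0$ in probability, in the normalized norm of the sample.

The matrix is Hermitian, so the same holds with $s+\Xi$ replaced by its real part. By the spectral theorem, $S_p$ gives mass $1-o(1)$ to an interval of length $o(1)$ around that real part. This interval contains the median, which proves Theorem 2(a). ∎

Theorem 1 holds along every sequence of directions, so it is uniform in $\mathbf e$. Cut $[p_1,p_2]$ into short intervals, on which the radial weight $t^2$ is nearly constant, and integrate over directions. This shows that the average of $S_p$ over $p$ is $\simeq$ that of $\mathcal L_{|p|}$. Together with Theorem 2(a), it proves the corollary. ∎

### B. Large boxes

Suppose that $\mathcal N=V/\rho\ge\rho^a$. The Born series must now be resummed. Put $\Sigma_1=\Sigma_1(|p|)$ and $\zeta=y-\Sigma_1$. For all $k\in\Lambda$, including $k=0$, redefine
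$$g(k)=\frac1{\zeta+\epsilon(p)-\epsilon(p+k)}.$$
Let $\mu(k)=1+|\epsilon(p+k)-\epsilon(p)|$, so that $|g|\le C/\mu$. Let $\mathcal A_x=\{k\in\Lambda:\mu(k)\le x\}$. For a function $\mathfrak g$ on $\Lambda$, write
$$s_{\mathfrak g}(k)=\frac\rho V\sum_{k'\ne k}v(k,k')^2\,\mathfrak g(k').$$
Finally, set $c_0=\min(a,1/13)$ and $T=\rho^{c_0/20}$. The following lemma is proved in Appendix A.

**Lemma 3.** *For most $p$:*

*(i) $[1/\mu]\le\log^2\rho$ and $|\mathcal A_T|\le\mathcal NT\log\rho$;*

*(ii) for every $Q\in\Lambda$, at most $\mathcal N^2T^{-2}$ pairs $k,k'\in\mathcal A_T$ have $k+k'-Q\in\mathcal A_{T^2}$;*

*(iii) $|s_g(k)-\Sigma_1|\le C/T$ for all $k\in\mathcal A_T$.*

Fix such a $p$. We work with $n\le m=\lceil\log^2\rho\rceil$, and $\lesssim$ hides powers of $\log\rho$. Introduce the weight
$$w(k)=\big(1+\mu(k)/\sqrt T\big)^{-1/2}.$$
It is at most one everywhere, and at most $T^{-1/4}$ outside $\mathcal A_T$.

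*The crossing terms.* Suppose that $|\mathfrak g|\le C/\mu$. By (6), on $\mathcal H_n$,
$$B^*\mathfrak gB=\Big(1-\frac{n+1}N\Big)\Big(s_{\mathfrak g}(k)+\sum_{i=1}^n\mathcal C_i\Big).$$
The operator $\mathcal C_i$ changes only $k$ and $l_i$, at fixed $Q=k+l_i$. Its kernel is
$$\frac\rho V\,v(k,k'')\,\mathfrak g(k'')\,v(k',k''),\qquad k''=k+k'-Q.$$
Schur's test gives $\|\mathcal C_i\|\le C[1/\mu]\lesssim1$. We split $w\mathcal C_iw$ into three parts.

- The part with $k$ or $k'$ outside $\mathcal A_T$ has norm $\lesssim T^{-1/4}$, because of the weights.
- The part with $k,k'\in\mathcal A_T$ and $k''\notin\mathcal A_{T^2}$ has norm at most $C|\mathcal A_T|/(\mathcal NT^2)\lesssim1/T$.
- The remaining part has Hilbert–Schmidt norm at most $C/T$ at each $Q$, by (ii).

Consequently
$$\|w(B^*\mathfrak gB-s_{\mathfrak g})w\|\lesssim T^{-1/4}.\tag{20}$$
The $Y_j$ are bounded and their entries are $O(1/V)$, so the same splitting gives
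$$\|wZw\|\lesssim T^{-1/4}+|\mathcal A_T|/V\lesssim T^{-1/4}.$$
Define $X=B^*gB-\Sigma_1+Z$ on $\mathcal H_n$ for $n<m$, and $X=0$ on $\mathcal H_m$. By (20), (iii) and $|s_g|\lesssim1$,
$$\|wXw\|\to0.\tag{21}$$

*The resummation.* Restrict to $\bigoplus_{n\le m}\mathcal H_n$, setting $B=0$ on $\mathcal H_m$. Consider the invertible operator
$$\mathcal K=(1-B^*g)\,g^{-1}(1-gB)=g^{-1}-B-B^*+B^*gB.$$
With $U=w^{-1}gBw$, we have
$$w^{-1}\mathcal K^{-1}w^{-1}=(1-U)^{-1}\,(gw^{-2})\,(1-U^{\mathsf t})^{-1},\tag{22}$$
and the middle factor is bounded.

Now $U^*U=wB^*\mathfrak gBw$, with $\mathfrak g=|g|^2w^{-2}\le C/\mu$. Since $|g|^2=-\mathrm{Im}\,g/\mathrm{Im}\,\zeta$, parts (i) and (iii) of Lemma 3 give, on $\mathcal A_T$,
$$s_{\mathfrak g}=-\frac{\mathrm{Im}\,s_g}{\mathrm{Im}\,\zeta}+O\Big(\frac{[1/\mu]}{\sqrt T}\Big)=\frac\Gamma{\Gamma+\eta}+o(1).$$
Outside $\mathcal A_T$ we have $w^2s_{\mathfrak g}\lesssim T^{-1/2}$. By (20), $\|U\|\le\theta$ for a constant $\theta<1$. Thus (22) is bounded.

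By (21), a Neumann series solves $(\mathcal K-X)u=\mathbf 1$, and
$$u=u^0+o(1),\qquad u^0=\mathcal K^{-1}\mathbf 1=\zeta^{-1}\mathbf 1+gBu^0,\qquad\|u^0\|\le C.\tag{23}$$
Conjugation by $\theta^{-n/2}$ leaves $X$ unchanged, and keeps the norms of $U$ and $U^{\mathsf t}$ at most $\theta^{1/2}$. The same series therefore shows that the top component satisfies $\|u_m\|\le C\theta^{m/2}$.

With the untruncated $B$, Eq. (5) gives
$$(y+\epsilon(p)-M(p))\,u=\mathbf 1+(\Sigma_1-Z-B)u_m=\mathbf 1+o(1).$$
The resolvent has norm at most $1/\eta$. Hence $G(p,y)-N^{-1}\sum_iu^0_i\to0$ in mean square.

*Self-averaging.* By (8) and (23),
$$\|\Pi u^0-\zeta^{-1}\mathbf 1\|^2\le Cm/\mathcal N\to0.$$
Let $\psi=(1-\Pi)u^0$. In every Fourier mode of $\psi$, particle 1 has nonzero momentum. The product $\langle\psi,\mathsf E_j\psi\rangle$ therefore involves only the modes in which particle $j$ also has nonzero momentum, and it is bounded by their total squared norm. Each mode has at most $m$ such $j$, so
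$$\overline{\Big|\frac1N\sum_i\psi_i\Big|^2}=\frac1N\Big(\|\psi\|^2+\sum_{j\ge2}\langle\psi,\mathsf E_j\psi\rangle\Big)\le\frac{m+1}N\|\psi\|^2\to0.$$
Thus $G(p,y)-1/\zeta\to0$ in probability, which proves Theorem 2(b). ∎

## V. DISCUSSION AND CONCLUSIONS

For the Gaussian model at high density, many states under the peak are needed to damp a wave of typical momentum, but they are not needed to measure the damping rate. In a box below the threshold, the sound peak is sharp for most momenta. Its position fluctuates with the momentum, and the histogram of these positions is the bulk line.

This gives a procedure for the test attempted in Ref. [2]. One diagonalizes (1) for a single sample along a short radial segment of momenta, subtracts $\epsilon(p)$ from the eigenvalues, and accumulates the weights (2). Only the zeroth-order dispersion relation is supplied. Both the width and the shift come out of the computation.

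For comparison, the band-overlap criterion of Ref. [5] for untwisted momenta asks that the width exceed the band spacing $\rho/L^2$. That scaling argument leads to $N\gg\rho^{5/2}$. A typical twist needs $N\ge\rho^{2+a}$, and a sweep needs only $N/\rho\to\infty$.

The results have the following limitations.

- They are high density statements at momenta of order one. They say nothing about $p\to0$ at fixed density.
- The particles are uncorrelated and the displacements are scalar. The Gaussian form of the springs is used in (13), and the dimension in Lemma 2 and in the lattice sums.
- Theorem 2 does not describe the crossover $L^3=\rho^{1+o(1)}$, nor exceptional momenta such as $p\in\Lambda$. Theorem 1 covers the crossover and all directions.

## APPENDIX A

We prove Lemma 3. Means and probabilities here do not involve the sample.

**Part (i).** By (19), the mean of $|\mathcal A_x|$ is at most $C\mathcal Nx$ for $1\le x\le T^2$, and the mean of $[1/\mu]$ is $O(\log\rho)$. Markov's inequality gives (i). It also gives $|\mathcal A_2|\le\mathcal N\log\rho$ for most $p$.

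**Reduction to a random translate.** Attach to $p$ its class $\vartheta$ modulo $\Lambda$ and the integer $j=\lfloor\epsilon(p)\rfloor$. There are $O(\rho)$ values of $j$, and a cell of $\Lambda$ has volume $(2\pi)^3/V$. Each pair $(\vartheta,j)$ comes from at most $\mathcal N\log\rho$ momenta with $|\mathcal A_2|\le\mathcal N\log\rho$.

Suppose that, for each fixed $j$, a property of $(\vartheta,j)$ fails with probability $O(1/T)$ when $\vartheta$ is uniform. Then, among these momenta, it fails on a set of volume $O(\log\rho/T)$. It therefore suffices to fix $j$ and take $\vartheta$ uniform.

**Part (ii).** Consider the spherical shell $|\epsilon(q)-j|\le2T^2$, in which $q^2$ varies by at most $\Delta=CT^2/\rho$. Let $\mathcal B$ be the set of points of $\vartheta+\Lambda$ in this shell. It contains $p+\mathcal A_{T^2}$, and its mean size is $O(\mathcal NT^2)$.

Let $\mathcal E$ count the triples $(q,l,l')$ such that $q$, $q+l$, $q+l'$ and $q+l+l'$ all lie in $\mathcal B$. By Cauchy–Schwarz, the number of pairs in (ii) is at most $(|\mathcal B|\,\mathcal E)^{1/2}$, for every $Q$.

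Put $r=\rho^{-1/24}$. The triples with $|l|<r$ or $|l'|<r$ number at most $2|\mathcal B|\,n_r$, where $n_r$ counts the ordered pairs of $\mathcal B$ at distance less than $r$. The shell meets its translate by $l\ne0$ in a volume at most $C\Delta^2/|l|$. The mean of $n_r$ is therefore at most
$$C(V\Delta+V^2\Delta^2r^2)\le CT^4\mathcal N^2\rho^{-c_0}.$$

For the other triples, the identity
$$2\,l\cdot l'=q^2+(q+l+l')^2-(q+l)^2-(q+l')^2$$
gives $|l\cdot l'|\le\Delta$, and hence $|l\times l'|\ge r^2/2$. Given $l$ and $l'$, the point $q$ lies in a prism of cross-section at most $C\Delta^2/r^2$. Every line meets the shell in a length at most $C\Delta^{1/2}$. So the mean number of admissible $q$ is at most $CV\Delta^{5/2}r^{-2}$.

There are at most $L^{4+o(1)}$ pairs of integer vectors of size $O(L)$ with a given scalar product. Indeed, if one of the three coordinate products is nonzero, fix the other four coordinates and use the divisor bound. Otherwise there are $O(L^3)$ pairs. Thus there are at most $V^2L^{o(1)}(L^{-2}+\Delta)$ choices of $(l,l')$.

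Since $L^3\ge\rho$, the mean number of these triples is at most
$$(V\Delta)^3r^{-2}L^{o(1)}\big(L^{-2}\Delta^{-1/2}+\Delta^{1/2}\big)\le T^6\mathcal N^3\rho^{-1/12+o(1)}.$$
By Markov's inequality, outside probability $O(1/T)$,
$$|\mathcal B|\le\mathcal NT^3,\qquad\mathcal E\le3\,T^8\mathcal N^3\rho^{-c_0}.$$
As $\rho^{c_0}=T^{20}$, we get $|\mathcal B|\,\mathcal E\le\mathcal N^4T^{-4}$, which proves (ii).

**Part (iii).** Put $q_0=p+k$ and $z=\zeta+\epsilon(p)$, and define $P_*$ by $\epsilon(P_*)=z$. Then $q_0$ is bounded, $z-j$ lies in a fixed compact subset of the upper half plane, and $\mathrm{Im}P_*\ge c/\rho$. With $\Phi$ as in (11),
$$s_g(k)=\frac1V\sum_{q\in\vartheta+\Lambda}\Phi(q)+O(1/\mathcal N),$$
where the error is the omitted term $k'=k$.

We treat $q_0$ and $z$ as free parameters and use Kendall's argument [18]. Poisson summation turns the sum into
$$\sum_{x\in L\mathbb Z^3}\check\Phi(x)\,e^{-i\vartheta\cdot x}.$$
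By (12), $|\check\Phi(x)|\le C|x|^{-1}(1+|x|/\rho)^{-2}$ for $|x|\ge1$. Parseval's identity then bounds the mean square deviation from $\check\Phi(0)$ by
$$\sum_{x\in L\mathbb Z^3\setminus\{0\}}|\check\Phi(x)|^2\le C\rho/V=C/\mathcal N.$$

The same bound holds for the derivatives in $q_0$, and on a slightly larger compact set of $z-j$. Sobolev's inequality in $q_0$ and Cauchy's formula in $z$ extend it to the supremum over both parameters. The deviation is therefore uniformly at most $1/T$, outside probability $CT^2/\mathcal N=O(1/T)$.

Finally, for $k\in\mathcal A_T$, both $|q_0|$ and $P_*$ are within $CT/\rho$ of $|p|$. Section II C gives $\check\Phi(0)=\Sigma_1+O(T/\rho)$, and (iii) follows. ∎
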